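# Robust Private Frequency Estimation via Spare Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** ProjectiveGeometryResponse (PG), due to Feldman, Nelson, Nguyen and Talwar, estimates a histogram on $k$ items under $\varepsilon$-local differential privacy (LDP). It has essentially optimal error and only $k$ possible messages. We ask what this economy costs when some reports are forged.

For every randomizer with $k$ messages, forging an $O(e^\varepsilon/k)$ fraction of the reports makes two populations with no item in common indistinguishable. We then determine how much additional messages help. For $\varepsilon\ge1$ and $k+c\le 2k$ messages, the least possible undetectable $\ell_2$ displacement of the histogram per forged report is
$$\Theta\Big(1+\sqrt{\frac{k}{e^\varepsilon s}}\Big),\qquad s=1+\frac{c}{\ln(ek/c)} .$$
We also determine, up to constants, the best breakdown point of a randomizer with order-optimal error. The displayed bound is attained by a variant of PG that uses at most one more bit and whose variance without an attack is arbitrarily close to that of PG. A second variant reconstructs in near-linear time.

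## 1 Introduction

In locally private frequency estimation, each of $n$ users holds one of $k$ items. A user holding $v$ reports a message $u$ with probability $Q(u|v)$, where $Q(u|v)\le e^\varepsilon Q(u|v')$ for all $u,v,v'$. The server estimates the histogram $x\in\mathbb R^k$. We work with private coins: everybody uses the same fixed randomizer $Q$, as is natural when reports are shuffled.

Unbiased estimation needs at least $k$ messages. PG [FNNT22] uses exactly $k$, and its mean squared error (MSE) is essentially the optimal $4ne^\varepsilon/(e^\varepsilon-1)^2$. Its items are the points of a finite projective space and its messages are the hyperplanes. Hyperplanes through the user's point are favored by a factor $e^\varepsilon$.

This geometry has a side effect. Suppose the users are spread uniformly over one hyperplane $W$. All other hyperplanes meet $W$ in the same number of points, so the reports are uniform apart from an excess of less than $e^\varepsilon/k$ on the message $W$. A population spread over the *whole* universe produces the same distribution if a few users always send $W$. For $\varepsilon=5$ and the space of about 3.5 million points used in [FNNT22], one forger in 46,000 users is enough. No decoder can tell the two situations apart.

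Is this a defect of projective geometry, or of having only $k$ messages? And how many more messages does it take to remove it?

| scheme | messages | $\ell_2$ displacement per forged report | server time |
|---|---|---|---|
| PG [FNNT22] | $k$ | $\sqrt{k/e^\varepsilon}$ | $n+ke^\varepsilon\log k$ |
| any scheme (lower bound) | $k+c$ | $1+\sqrt{k/(e^\varepsilon s)}$ | any |
| AuditedPG | $k+c$ | $1+\sqrt{k/(e^\varepsilon s)}$ | $n+\mathrm{poly}(k)$ |
| PG with half its points empty | $2k$ | $\log^2k$ | $n+ke^\varepsilon\log k\log n$ |

*Table 1. Bounds for $1\le\varepsilon\le\ln k$, up to constant factors.*

**Our main contributions.** Call $c$ the number of *spare messages*.

1. We determine the tradeoff between spare messages and displacement for every $\varepsilon>0$ (Theorems 3.2 and 4.2). For $c\le k/e^\varepsilon$, our scheme AuditedPG has MSE
$$O\Big(\frac{e^\varepsilon}{(e^\varepsilon-1)^2}\Big(n+\frac{m^2}{s}\Big)\Big)$$
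against $m$ forged reports. The first $\log k$ spare messages gain only a constant factor. For $\varepsilon\ge1$, about $\varepsilon k/e^\varepsilon$ of them reduce the displacement to $O(1)$, which a user can already cause by lying about their item.

2. The *breakdown point* measures the forged fraction needed to confuse two populations with disjoint supports. For $\varepsilon\ge1$, its best value among randomizers with a linear estimator of order-optimal MSE is $\Theta(\sqrt{e^\varepsilon(e^\varepsilon+s)}/k)$ (Theorems 4.3 and A.1). For constant $\varepsilon$, one extra bit raises it from order $1/k$ to order $1/\sqrt k$.

3. If some points of the projective space are left without items, the unmodified PG randomizer can be decoded robustly in near-linear time (Theorem 5.1).

As in [FNNT22], the constructions assume that the universe size fits the geometry. The lower bounds hold for every $k$, but they do not apply to public-coin protocols. For randomizers with poor MSE, our bounds on the breakdown point leave a gap of $\sqrt{\ln(ek/c)}$. We have not optimized constants or run experiments.

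### 1.1 Related Work

Ye and Barg [YB18] found the optimal error without attacks. Park, Nam and Lee [PNL24] and Gentle [Gen25] identified symmetric designs as the optimal schemes with $k$ messages. Our lower bounds apply to all of these.

Manipulation of LDP protocols was studied by Cheu, Smith and Ullman [CSU21] and by Cao, Jia and Gong [CJG21]. For $\varepsilon\le1$, a forged fraction $\alpha$ costs about $\alpha\sqrt k/\varepsilon$ in total variation. This is achieved with public coins [CSU21, ASZ21]. Chhor and Sentenac [CS23] achieve it in polynomial time with private coins, using $k$-bit reports and losing a factor $\sqrt{\log(1/\alpha)}$. For one item per user, Theorem 3.2 with $c=k$ removes that factor and needs only $\lceil\log_2k\rceil+1$ bits. Sun, Imola and He [SIH26] give cryptographic verification and consistency checks for particular mechanisms, including RAPPOR and HadamardResponse. We know of no earlier bound in terms of the number of spare messages.

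Our techniques draw on high-dimensional geometry. The quantity $c/\ln(ek/c)$ is the one in the width theorems of Kashin [Kas77] and Garnaev and Gluskin [GG84]. Lemma 4.1 adapts the packing argument of [FPRU10], and Lemma 3.1 follows a standard deviation argument, as in [PV14]. Our audit reports are the random-sign reports used in [CSU21], restricted to a short fixed list. Correcting errors by linear programming follows [CT05].

## 2 Preliminaries

Throughout, $0\le c\le k$, with $s=1$ when $c=0$, and
$$a=e^\varepsilon-1,\qquad I=\frac{a^2}{e^\varepsilon},\qquad \tau=\frac{e^\varepsilon-1}{e^\varepsilon+1}.$$
Note that $4\le I/\tau^2\le4e^\varepsilon$. Let $H\subset\mathbb R^k$ be the space of vectors with sum zero, and let $\Pi$ be the orthogonal projection onto it. We view $Q$ as a matrix with one column per item.

An *$m$-attack* sees the data and all reports, and replaces at most $m$ of the reports. We will use Khintchine's inequality $\mathbb E|\langle g,z\rangle|\ge\|z\|_2/\sqrt2$ for a uniform sign vector $g$.

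**Definition 2.1.** The *leverage* and the *breakdown point* of $Q$ are
$$\lambda(Q)=\sup_{0\ne z\in H}\frac{\|z\|_2}{\|Qz\|_1},\qquad \beta(Q)=\min_{0\ne z\in H}\frac{\|Qz\|_1}{\|z\|_1}.$$

These quantities limit every decoder, linear or not.

**Claim 2.2.**

(i) There are two item distributions with disjoint supports whose reports become identically distributed when each user is replaced by a suitable forger, independently with probability at most $\beta(Q)$.

(ii) For every estimator $\hat x$, some dataset and $m$-attack give
$$\mathbb E\|\hat x-x\|_2\ge\tfrac14\min\{m\lambda(Q),\,n/\sqrt k\}-\sqrt n .$$

*Proof.* For $0\ne z\in H$, write $2z/\|z\|_1=\pi_+-\pi_-$ with $\pi_\pm$ distributions of disjoint support. The distributions $\mu_\pm=Q\pi_\pm$ have total variation distance $\Delta=\|Qz\|_1/\|z\|_1$. Each of them becomes $\max(\mu_+,\mu_-)/(1+\Delta)$ after mixing in a forged fraction $\Delta/(1+\Delta)$. This proves (i).

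For (ii), take $z$ attaining $\lambda(Q)$. Let $\pi'=\pi_-+\eta(\pi_+-\pi_-)$ with $\eta=\min\{1,m/(2n\Delta)\}$. The reports of $n$ independent users drawn from $\pi_-$ and from $\pi'$ can be coupled to differ in at most $m$ places with probability at least $1/2$. On that event, the attacker converts the first list into the second.

The expected distances of $\hat x$ from $n\pi_-$ and from $n\pi'$ in the two experiments therefore sum to at least
$$\tfrac n2\|\pi'-\pi_-\|_2=n\eta\|z\|_2/\|z\|_1\ge\min\{m\lambda(Q)/2,\ n/\sqrt k\}.$$
In each experiment, the histogram is at expected distance at most $\sqrt n$ from its mean. ∎

We next recall PG. Let $q$ be a prime with $e^\varepsilon\le q\le2(e^\varepsilon+1)$. Let $k=(q^t-1)/(q-1)$ with $t\ge2$, and $k_1=(q^{t-1}-1)/(q-1)$. Index items and messages by the projective points of $\mathbb F_q^t$, and set $A_{uv}=\mathbf 1[\langle u,v\rangle=0]$. The randomizer is the doubly stochastic matrix
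$$P=(\mathbf 1\mathbf 1^T+aA)/Z,\qquad Z=k+ak_1\le2k.$$

On $H$ we have $A^2=q^{t-2}\,\mathrm{Id}$. Let $F$ act as $q^{-(t-2)/2}A$ on $H$ and fix $\mathbf 1$. Then $F$ is symmetric and orthogonal. Since $q^{t-2}\ge k/(2q)$, its entries are at most $\sqrt{8q/k}$ in absolute value, and
$$P=F/L\ \text{ on }H,\qquad L^2=\frac{Z^2}{a^2q^{t-2}}\le\frac{32k}{I}.\tag{1}$$

Given the message counts $y$, the PG estimate is $\tilde x=\frac nk\mathbf 1+LF\Pi y$. Each user contributes variance at most $L^2$. For large $t$, $L^2/k$ tends to $(q+a)^2/(a^2(q-1))$, which equals $4/I$ at $q=e^\varepsilon+1$. The dynamic program of [FNNT22] multiplies by $A$, and hence by $F$, in time $O(ktq)$.

## 3 AuditedPG description and analysis

Fix $\gamma\in(0,1/2]$. Constants in this section may depend on $\gamma$. Let $J=\lfloor c/2\rfloor$.

If $J<\ln k$, then $s=O(1)$ and we use PG unchanged. Otherwise we fix sign vectors $g_1,\dots,g_J\in\{\pm1\}^k$, which the attacker knows. A user holding $v$ does one of the following:

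- With probability $1-\gamma$, send a PG report.
- With probability $\gamma$, pick $j$ uniformly and send the *audit report* $(j,\pm)$ with probability $(1\pm\tau g_j(v))/2$.

Both branches are $\varepsilon$-LDP, and there are at most $k+c$ messages. Writing $G(z)=\frac1J\sum_j|\langle g_j,z\rangle|$, we have
$$\|Qz\|_1=(1-\gamma)\|Fz\|_1/L+\gamma\tau\,G(z)\qquad(z\in H).\tag{2}$$
So a change $z$ is cheap to forge in the PG reports only if $\|Fz\|_1$ is small. The audits need to detect only those changes.

**Lemma 3.1.** Let $J\ge\ln k$. There is $d=\Theta(s)$ such that independent uniform sign vectors satisfy both of the following with probability at least $1/4$:

(a) $\|z\|_2\le2G(z)+\|Fz\|_1/\sqrt d$ for all $z\in\mathbb R^k$.

(b) $\frac1J\sum_j(Fg_j)_u^2\le12$ for all $u$.

*Proof.* Put $d=c_0c/\ln(ek/c)$ for a small constant $c_0$. Since $c\ge2\ln k$, we have $d=\Theta(s)$. Let
$$B=\{z:\|z\|_2=1,\ \|Fz\|_1\le\sqrt d\}.$$
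For (a), it suffices to show $G\ge1/2$ on $B$, and we may assume $B$ is nonempty. Symmetrization and the contraction principle give
$$\mathbb E\sup_B|G-\mathbb EG|\le\frac4J\,\mathbb E\sup_{z\in B}|\langle\zeta,Fz\rangle|,\qquad \zeta=F\sum_jg_j.$$

Each coordinate satisfies $\Pr(|\zeta_u|>b)\le2e^{-b^2/2J}$, so $\mathbb E(|\zeta_u|-b)_+^2\le4Je^{-b^2/2J}$. For $z\in B$,
$$|\langle\zeta,Fz\rangle|\le b\sqrt d+\big\|(|\zeta|-b)_+\big\|_2 .$$
Taking $b^2=2J\ln(ek/d)$ bounds the expected deviation by $16\sqrt{d\ln(ek/d)/J}$.

Now $d\ln(ek/d)\le c_0(2+\ln(1/c_0))c$ and $c\le3J$, so this bound is at most $1/10$ for small $c_0$. The deviation is then at most $1/5$ with probability at least $1/2$. Since $\mathbb EG\ge1/\sqrt2$ on $B$, (a) follows.

For (b), we have $\mathbb E\exp((Fg_j)_u^2/4)\le\sqrt2$. The failure probability is thus at most $k(\sqrt2e^{-3})^J<1/4$. ∎

Fix vectors satisfying the lemma. Let $y$ count the PG reports, and let $y_{j,\pm}$ count the audit reports. The server computes
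$$\tilde x=\frac nk\mathbf 1+\frac{L}{1-\gamma}F\Pi y,\qquad b_j=\frac{J}{\gamma\tau}(y_{j,+}-y_{j,-}).$$
Without an attack, these are unbiased for $x$ and $\langle g_j,x\rangle$. The server then solves a linear program to find a minimizer $\bar x$ of
$$\Phi(x')=\frac{\|F(\tilde x-x')\|_1}{\sqrt d}+\frac2J\sum_j|\langle g_j,x'\rangle-b_j|.$$
It outputs $\hat x=\tilde x$ if $\|\tilde x-\bar x\|_2\le C\sigma$, and $\hat x=\bar x$ otherwise. Here $C$ is a large constant, and we write
$$\sigma^2=\frac{nk}{I}+\frac{nc}{\tau^2},\qquad \lambda^*=\frac1\tau+\sqrt{\frac{k}{Is}} .$$
The server does not need to know $m$.

**Theorem 3.2.** AuditedPG has leverage $O(\lambda^*)$. For every dataset and every $m$-attack,
$$\mathbb E\|\hat x-x\|_2^2=O\big(\sigma^2+(m\lambda^*)^2\big).$$
Without an attack, $\hat x=\tilde x$ with probability at least $1-\gamma$, and $\mathbb E\|\tilde x-x\|_2^2\le nL^2/(1-\gamma)$.

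*Proof.* If $J<\ln k$, all claims follow from (1): we have $\|z\|_2\le L\|Pz\|_1$ on $H$, and an attack moves $\tilde x$ by at most $2mL$. Otherwise, the leverage bound follows from (1), (2) and Lemma 3.1(a).

Let $x^\circ$ and $b_j^\circ$ be the values of $\tilde x$ and $b_j$ before the attack. By independence of the users,
$$\mathbb E\|x^\circ-x\|_2^2\le\frac{nL^2}{1-\gamma},\qquad \operatorname{Var}b_j^\circ\le\frac{nJ}{\gamma\tau^2}.$$
The number $\langle g_j,F\Pi e_u\rangle$ is $(Fg_j)_u$ minus the average entry of $g_j$. By Lemma 3.1(b), its square averages at most $26$ over $j$. Hence
$$\mathbb E\,G(x^\circ-x)^2\le\frac1J\sum_j\mathbb E\langle g_j,x^\circ-x\rangle^2=O(nL^2).$$

The attack changes the counts by at most $2m$ in $\ell_1$. Therefore $\|F(\tilde x-x^\circ)\|_1\le8mL$ and $\frac1J\sum_j|b_j-b_j^\circ|\le2m/(\gamma\tau)$. It follows that
$$\Phi(x^\circ)\le\frac{8mL}{\sqrt d}+\frac{4m}{\gamma\tau}+2G(x^\circ-x)+\frac2J\sum_j|b_j^\circ-\langle g_j,x\rangle|,$$
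so $\mathbb E\,\Phi(x^\circ)^2=O(\sigma^2+(m\lambda^*)^2)$. By Lemma 3.1(a) and the triangle inequality,
$$\|\bar x-x^\circ\|_2\le\Phi(\bar x)+\Phi(x^\circ)\le2\Phi(x^\circ).$$
Since $\|\hat x-\bar x\|_2\le C\sigma$, the error bound follows. Without an attack $\tilde x=x^\circ$, and Markov's inequality gives $\Pr(\hat x\ne\tilde x)\le\gamma$ for large $C$. ∎

If $c\le k/e^\varepsilon$ or $\varepsilon=O(1)$, the terms containing $\tau$ are absorbed, and the MSE is $O((n+m^2/s)/I)$.

## 4 Lower bounds: trading off messages and robustness

Let $Q$ be any $\varepsilon$-LDP randomizer with $k+c$ messages, all of positive probability. We may assume that $Q$ is injective on $H$, since otherwise $\lambda=\infty$ and $\beta=0$. Then $QH$ has codimension $c+1$.

Let $\theta$ be the report distribution of a uniformly random item. Define
$$R_{uv}=\frac{Q(u|v)}{\theta_u}-1,\qquad \rho_u=(\theta_uR_{uv})_v\in\mathbb R^k.$$
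Thus $(Qz)_u=\langle\rho_u,z\rangle$ for $z\in H$. The entries $R_{uv}$ lie in $[-ae^{-\varepsilon},a]$, and they have mean zero both over $u\sim\theta$ and over uniform $v$. A mean-zero variable in $[-b,b']$ has variance at most $bb'$, so
$$\sum_u\theta_uR_{uv}^2\le I,\qquad \|\rho_u\|_2^2\le\theta_u^2kI.\tag{3}$$

We first find a change in the report distribution that has much of its mass on a few messages, yet comes from a change in the data.

**Lemma 4.1.** Suppose $c+1\le k/C_1$ for a large absolute constant $C_1$, and put $r=\lceil12s\rceil$. Let $U$ be a set of at least $k/8$ messages, and let $\|\cdot\|_*\ge\|\cdot\|_1/r$ be a norm on $\mathbb R^{k+c}$. Suppose that at least half of the $r$-subsets $S\subset U$ are assigned a signed indicator vector $\nu_S$ with $\|\nu_S\|_*\le1$. Then for one such $S$ and some $z\in H$,
$$\|Qz\|_*\le\frac94,\qquad \langle\psi_S,z\rangle\ge\frac r4,\qquad\text{where }\psi_S=\sum_u\nu_S(u)\rho_u .$$

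*Proof.* A random $r$-subset meets a given one in at least $r/2$ elements with probability at most $2^r(r/|U|)^{r/2}\le(32r/k)^{r/2}$. Greedy selection therefore gives at least $\frac12(k/(32r))^{r/2}$ assigned sets whose pairwise intersections are smaller than $r/2$.

Since $r\le13(c+1)$ and $C_1$ is large, $\ln(k/(32r))\ge\frac12\ln(ek/\max(c,1))$. The number of selected sets is thus at least $\frac12e^{3(c+1)}>9^{c+1}$.

Give $\mathbb R^{k+c}/QH$ the quotient norm of $\|\cdot\|_*$. By volume, its unit ball holds at most $9^{c+1}$ points at pairwise distance above $1/4$. So two selected sets satisfy
$$\nu_S-\nu_{S'}=Qz+h,\qquad z\in H,\quad\|h\|_*\le1/4.$$
Then $\|Qz\|_*\le9/4$, and $\langle\psi_S,z\rangle=\langle\nu_S,Qz\rangle\ge r-r/2-r/4$. ∎

**Theorem 4.2.** Every $\varepsilon$-LDP randomizer with $k+c$ messages has leverage $\Omega(\lambda^*)$.

*Proof.* Any two columns of $Q$ have total variation distance at most $\tau$. Taking $z=e_v-e_{v'}$ gives $\lambda(Q)\ge1/(\sqrt2\tau)$. If $c+1>k/C_1$, then $s=\Omega(k)$ and $\lambda^*=O(1/\tau)$, so we are done.

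Otherwise let $U=\{u:\theta_u\le2/k\}$, which has at least $k/2$ elements. By (3) and averaging over signs, every $r$-subset of $U$ has a signing with $\|\psi_S\|_2^2\le4rI/k$. Lemma 4.1 with $\|\cdot\|_*=\|\cdot\|_1/r$ gives
$$\|Qz\|_1\le9r/4,\qquad \|z\|_2\ge\tfrac18\sqrt{rk/I}.$$
Hence $\lambda(Q)\ge\frac1{18}\sqrt{k/(rI)}$. ∎

For the breakdown point we need $z$ to be large in $\ell_1$, so it must also be spread out.

Call $Q$ *$K$-efficient* if some linear map $D$ satisfies $DQz=z$ on $H$ and $\sum_u\theta_u\|De_u\|_2^2\le Kk/I$. When $e^\varepsilon\le k$, any randomizer with an unbiased linear estimator of MSE $O(n/I)$ is $O(1)$-efficient.

**Theorem 4.3.** Every $\varepsilon$-LDP randomizer with $k+c$ messages satisfies
$$\beta(Q)\le\frac{\sqrt{8(a^2+cI)}}{k-1}.$$
If it is $K$-efficient with $K\ge1$, then $\beta(Q)=O\big(K\sqrt{a^2+sI}\,/\,k\big)$.

*Proof.* Equip $\mathbb R^{k+c}$ with the Euclidean norm $\|w\|_\theta^2=\sum_uw_u^2/\theta_u$, and note that $\|w\|_1\le\|w\|_\theta$. Let $D:\mathbb R^{k+c}\to H$ be the least-squares inverse of $Q|_H$. Then $QD$ is the orthogonal projection onto $QH$, and $D$ minimizes $\sum_u\theta_u\|De_u\|_2^2$ among left inverses.

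*First bound.* Draw messages $u_0,\dots,u_c\sim\theta$ and uniform signs $\xi_0,\dots,\xi_c$, all independently. Put $w=\sum_j\xi_je_{u_j}$ and $z=Dw$. The projection $\mathrm{Id}-QD$ has rank $c+1$, so $\mathbb E\|w-Qz\|_\theta^2=(c+1)^2$. Thus
$$\mathbb E\|Qz\|_1\le2(c+1).$$

Fix an item $v$. Applying $DQ$ to $e_v-\mathbf 1/k$ gives $\sum_u\theta_uD_{vu}R_{uv}=1-1/k$. By the Khintchine and Cauchy–Schwarz inequalities, with $0/0=0$,
$$\sqrt2\,\mathbb E|z_v|\ge\mathbb E\Big(\sum_jD_{vu_j}^2\Big)^{1/2}\ge\sum_j\mathbb E\frac{|D_{vu_j}R_{u_jv}|}{(\sum_iR_{u_iv}^2)^{1/2}}\ge\frac{(c+1)(1-1/k)}{\sqrt{a^2+cI}}.$$
The last step conditions on $u_j$ and uses $|R_{u_jv}|\le a$, (3) and Jensen's inequality. Sum over $v$ and use $\beta(Q)\,\mathbb E\|z\|_1\le\mathbb E\|Qz\|_1$.

*Second bound.* If $c+1>k/C_1$, then $c=O(s)$ and the first bound suffices. So assume $c+1\le k/C_1$.

The diagonal entries $\langle\rho_u,De_u\rangle$ of $QD$ lie in $[0,1]$ and sum to $k-1$. There are at most $2k$ of them, so at least $k/4$ are at least $1/4$. From these messages, discard those with $\theta_u>16/k$ or $\theta_u\|De_u\|_2^2>16K/I$. A set $U$ of at least $k/8$ messages remains. On $U$, (3) gives $\theta_u\|De_u\|_2\ge1/(4\sqrt{kI})$, and therefore
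$$\|De_u\|_2\le64K\sqrt{k/I}.$$

Choose an $r$-subset $S\subset U$ and its signs uniformly at random. For each $v$ we have $|\rho_u(v)|\le16a/k$ on $U$ and $\sum_{u\in U}\rho_u(v)^2\le16I/k$. A message lies in $S$ with probability at most $8r/k$, and a pair with probability at most $(8r/k)^2$. Hence
$$\mathbb E\|\psi_S\|_4^4\le3\sum_v\mathbb E\Big(\sum_{u\in S}\rho_u(v)^2\Big)^2=O\Big(\frac{rI(rI+a^2)}{k^3}\Big).$$
Also $\mathbb E\|D\nu_S\|_2^2\le M^2/4$, where $M=128K\sqrt{rk/I}$. By Markov's inequality, at least half of the sets have a signing for which both quantities are within four times these bounds.

Apply Lemma 4.1 with $\|w\|_*=\max\{\|w\|_1/r,\|Dw\|_2/M\}$. We obtain $\|Qz\|_1\le9r/4$ and $\|z\|_2\le9M/4$. By Hölder's inequality,
$$(r/4)^2\le\langle\psi_S,z\rangle^2\le\|\psi_S\|_4^2\,\|z\|_1\|z\|_2 .$$
So $\|z\|_1=\Omega\big(rk/(K\sqrt{rI+a^2})\big)$, which gives the claim because $r=O(s)$. ∎

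Appendix A shows that the second bound is tight for $K=O(1)$.

## 5 Empty points: trading off robustness and time

AuditedPG solves a dense linear program. A faster option is to run PG on $N=k+c=(q^t-1)/(q-1)$ points and leave $c$ of them without items. The true count at an empty point is zero, so the estimate there is a noisy linear measurement of the attack. In this section, $F$ and $L$ refer to the space with $N$ points.

We use two results from compressed sensing.

- **Restricted isometry** ([RV08]; [FR13, Theorem 12.31]). Take an $N\times N$ orthogonal matrix with entries bounded by $b/\sqrt N$. Sample $c\ge Cb^2d\ln^4N$ of its rows independently and uniformly, and scale them by $\sqrt{N/c}$. With high probability, the resulting matrix $\Psi$ has restricted isometry constant $\delta_{4d}\le0.1$.
- **CoSaMP** [NT09]. Given $\Psi w+e$ for such a $\Psi$, running $i$ iterations returns $\hat w$ with $\|\hat w-w\|_2\le2^{-i}\|w\|_2+O(\|w\|_1/\sqrt d+\|e\|_2)$. An iteration costs $O(N)$ plus $O(1)$ multiplications by $\Psi$ and $\Psi^T$.

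**Theorem 5.1.** For $c\ge1$, there is a placement of the items and a decoder running in time $O(n+Ntq\log n)$ such that, for every dataset and every $m$-attack,
$$\mathbb E\|\hat x-x\|_2^2=O\Big(\frac{nk}{I}+\frac{m^2k\log^4k}{c\,\tau^2}\Big).$$

*Proof.* If $c=O(q\ln^4N)$, the ordinary PG estimate suffices by (1). Otherwise, sample a list $T$ of $c$ points for which $\Psi=\sqrt{N/c}\,F_T$ has $\delta_{4d}\le0.1$, where $d=\Theta(c/(q\ln^4N))$. Place the items outside $T$.

Let $w$ be the change in the counts caused by the attack. It has sum zero and $\|w\|_1\le2m$. The PG estimates after and before the attack satisfy $\tilde x=x^\circ+LFw$. The server therefore knows
$$\frac{\sqrt{N/c}}{L}\,\tilde x_T=\Psi w+e,\qquad e=\frac{\sqrt{N/c}}{L}\,x^\circ_T.$$
By symmetry, a user contributes the same variance to each of the $N-1$ points they do not hold. This variance is at most $L^2/(N-1)$. Since $x_T=0$, we get $\mathbb E\|e\|_2^2\le2n$.

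Run CoSaMP for $O(\log n)$ iterations, using the dynamic program for the multiplications. Output $\tilde x-LF\hat w$, restricted to the items. The error is at most $\|x^\circ-x\|_2+L\|\hat w-w\|_2$, whose second moment is $O(L^2(n+m^2/d))$. Finally, $L^2=O(k/I)$ and $q/I=O(1/\tau^2)$. ∎

## A A hybrid scheme with the optimal breakdown point

For large $\varepsilon$ we split the items into blocks, as in the hybrid scheme of [FNNT22], and audit within each block.

**Theorem A.1.** There is an $O(1)$-efficient $\varepsilon$-LDP randomizer with at most $k+c$ messages and breakdown point $\Omega(\sqrt{a^2+sI}/k)$. For $\varepsilon<2$ we take $k$ as in Section 2. For $\varepsilon\ge2$ we take $k=hk_0$, where $h=\lfloor a/e\rfloor$ and $k_0=(3^t-1)/2$ with $t\ge2$.

*Proof.* For $\varepsilon<2$, use AuditedPG with $\gamma=1/2$. The map $2LF\Pi$ on the PG counts shows that it is $O(1)$-efficient. Theorem 3.2 gives $\beta\ge1/(\sqrt k\,\lambda)=\Omega(\sqrt{sI}/k)$, and $a^2=O(I)$.

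For $\varepsilon\ge2$, split the items into $h$ blocks of size $k_0$. Let $Q_0$ be the preceding scheme with privacy parameter $1$, $k_0$ items and $\lfloor c/h\rfloor$ spare messages. Let $\theta_0$ be its report distribution on a uniform item, and let $D_0$ be the left inverse just described. Its breakdown point is $\beta_0=\Omega(\sqrt{1+s/h}\,/k_0)$.

With probability $1/2$, a user sends their block and a $Q_0$ report. Otherwise they send a uniform block and a sample from $\theta_0$. The probability of a message $(b,u)$ lies between $\theta_0(u)/(2h)$ and $(1+eh)\theta_0(u)/(2h)$, so the scheme is $\varepsilon$-LDP.

For $z\in H$ with blocks $z_b$, we have $\|Qz\|_1=\frac12\sum_b\|Q_0z_b\|_1$. Write $z_b=z_b'+\mu_b\mathbf 1/k_0$ with $z_b'$ of sum zero. Then $|\mu_b|\le\|Q_0z_b\|_1$ and $\|Q_0z_b'\|_1\le2\|Q_0z_b\|_1$. It follows that $\|z_b\|_1\le3\|Q_0z_b\|_1/\beta_0$, and so
$$\beta(Q)\ge\beta_0/6=\Omega\big(\sqrt{h^2+hs}\,/k\big).$$
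This is the required bound, since $h=\Theta(a)=\Theta(I)$.

Finally, map the message $(b,u)$ to the vector $2(D_0e_u+\mathbf 1/k_0)$, supported on block $b$. Since $D_0\theta_0=0$, this is a left inverse of $Q$ on $H$. Each of these vectors has squared norm $O(k_0)=O(k/I)$, so $Q$ is $O(1)$-efficient. ∎
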